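\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title[Singular Equilibria of Noise-Free Sampling]{Singular Equilibria and Sharp Bias of Noise-Free Sampling with Regularized Wasserstein Proximals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the backwards regularized Wasserstein proximal (BRWP) sampler, and ask at which distributions its particles can come to rest. For a Gaussian target there is a Gaussian equilibrium, with bias of order $T^2$ in the regularization parameter $T$. This work shows that non-Gaussian targets can behave quite differently. For a class of analytic targets that includes a two-component Gaussian mixture and Bayesian logistic regression, every equilibrium is singular, even with infinitely many particles. Every stable equilibrium has Wasserstein-1 bias of exact order $T$, and in one dimension it has of order $1/T$ atoms in each bounded interval. Smooth observables nevertheless have bias $\gO(T^2)$. Moreover, the regularized Wasserstein proximal of every stable equilibrium has $\chi^2$ error $\exp(-\Theta(1/T))$, and no input distribution achieves a better order in the exponent. A single random step at equilibrium therefore removes the bias to all orders in $T$.
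\end{abstract}

\maketitle

\section{Introduction}

Many tasks in Bayesian computation require samples from a Gibbs density
\[
\rho_*(x)=\exp(-V(x)),\qquad x\in\R^d .
\]
Langevin algorithms produce such samples by adding noise to gradient descent on $V$. Score based particle methods replace the noise with a repulsion, computed from a smoothed version of the current distribution \citep{carrillo2019,maoutsa2020}. The \emph{backwards regularized Wasserstein proximal} (BRWP) scheme of \citet{tan2023} smooths with the kernel formula of \citet{li2023}. Writing $\gK\mu$ for the regularized Wasserstein proximal of $\mu$ with parameter $T>0$, its update with step-size $\eta$ is
\begin{equation}\label{eq:brwp}
X_{k+1}=X_k-\eta\nabla V(X_k)-\eta\nabla\log\gK\mu_k(X_k),\qquad \mu_k=\mathrm{Law}(X_k).
\end{equation}
The $N$-particle scheme with exact normalizing constants is the case where $\mu_0$ is an empirical measure.

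The long-time behavior of \eqref{eq:brwp} has mainly been studied for Gaussians. For the target $\mathcal N(0,\Sigma)$ and $T<\lambda_{\min}(\Sigma)$, \citet{tan2023} find the stationary law $\mathcal N(0,\Sigma-T^2\Sigma^{-1})$, and bound the total variation mixing time for Gaussian initializations. This law solves $\gK\mu=\rho_*$. The same equation identifies the stationary law of the preconditioned and accelerated variants \citep{tan2025,tan2026}. For strongly log-concave targets and $\eta=T$, \citet{han2024} prove decay of the KL divergence up to an $\gO(T^2)$ error, provided that certain score and derivative bounds hold along the iteration. These results suggest that BRWP settles at a smooth perturbation of the target.

We ask what the particles can actually settle at when the target is not Gaussian. For the Gaussian mixture and the logistic regression posterior on which BRWP was first tested, we find that $\gK\mu=\rho_*$ has no solution for any $T>0$, and that all equilibria are singular. We then determine the accuracy of the stable equilibria, which include every limit reached by convergent particles started from a density. For such targets,
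\[
\gW_1(\mu,\rho_*)=\Theta(T),\qquad \int f\,d\mu-\int f\rho_*\,dx=\gO(T^2),\qquad \chi^2(\gK\mu\,\|\,\rho_*)=e^{-\Theta(1/T)},
\]
where $f$ is a smooth observable. The results hold in every dimension, and need neither log-concavity of $\rho_*$ nor regularity of $\mu$. They describe the possible limits of the iteration; we do not prove that the iteration converges.

Discreteness forced by analyticity is known in other settings. The closest analogue of our Theorem~\ref{thm:singular} is in rate-distortion theory, where the optimal reproduction law is discrete unless a Gaussian deconvolution of the source exists \citep{rose1994}. Similar arguments apply to interaction energies \citep{fellner2010,bilyk2021}. Counting atoms by complex-analytic zero bounds follows \citet{dytso2020} and \citet{polyanskiy2020}, and second order conditions on the support were used for interaction energies by \citet{balague2013}. The main contributions here are the matching bounds in Theorems~\ref{thm:upper} and~\ref{thm:lower}. The upper bounds use only local conditions on the support of $\mu$, and do not assume that $\mu$ minimizes anything.

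\subsection{Definitions}
We set the temperature to $\beta=1$, which can be arranged by rescaling space, and normalize $V$ so that $\rho_*$ has mass one. Let $g_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, and let $G_t$ be convolution with $g_t$. The kernel of \citet{li2023} is
\[
K(x,y)=\frac{\psi(x)g_T(x-y)}{\gZ(y)},\qquad \psi=e^{-V/2},\qquad \gZ=G_T\psi .
\]
To a probability measure $\mu$ we always associate
\begin{equation}\label{eq:notation}
\nu=\frac{\mu}{\gZ},\qquad u=G_T\nu,\qquad \gK\mu=\int K(\cdot,y)\,\mu(dy)=\psi u,\qquad h=\frac{\gK\mu}{\rho_*}=\frac{u}{\psi}.
\end{equation}
Since $\gK\mu$ is a probability density, $u$ is finite almost everywhere. The ratio $u/g_T$ is the Laplace transform of a positive measure, so it is log-convex, finite everywhere, and entire. In particular,
\begin{equation}\label{eq:entire}
\nabla^2\log u\succeq-\frac{I}{2T},\qquad |u(x+iy)|\le e^{|y|^2/4T}u(x).
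\end{equation}
A BRWP step from the law $\mu$ is the map $x\mapsto x-\eta\nabla\log h(x)$.

\begin{definition}
A probability measure $\mu$ is an \emph{equilibrium} if $\nabla h=0$ on $\supp\mu$. An equilibrium is \emph{stable} if also $\nabla^2h\succeq0$ on $\supp\mu$.
\end{definition}

Thus no particle of an equilibrium moves. Stability means that, in the field generated by $\mu$, no point of the support has a linearly repelling direction. Neither notion depends on $\eta$. Proposition~\ref{prop:limits} shows that this is the appropriate notion for initial laws with a density.

We measure bias by the Wasserstein-1 distance $\gW_1(\mu,\rho_*)$, the supremum of $\int f\,d\mu-\int f\rho_*\,dx$ over $1$-Lipschitz $f$, and by
\begin{equation}\label{eq:chi}
\chi^2(\gK\mu\,\|\,\rho_*)=\int(h-1)^2\rho_*\,dx=\|u-\psi\|_{L^2}^2 .
\end{equation}

\subsection{Analytic Targets}
Let $S_r=\{z\in\mathbb C^d:|\operatorname{Im}z|<r\}$. The quantitative results use the following conditions, which are checked for examples in Section~\ref{sec:examples}.

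\smallskip
\textbf{(A) Analyticity and confinement.} For some $\sigma>0$, the potential extends holomorphically to $S_{3\sigma}$, with $\|\nabla^2V\|\le L$ there. For some $a_0,b_0>0$, we have $x\cdot\nabla V(x)\ge a_0|x|^2-b_0$ on $\R^d$.

\smallskip
\textbf{(B) A complex singularity of $\sqrt{\rho_*}$.} There are a line $\ell(s)=x_0+se$ in $\R^d$, with $|e|=1$, and a connected open set $\Omega\subset\mathbb C$ containing $\R$, such that $\rho_*\circ\ell$ extends meromorphically to $\Omega$ and has a pole or a zero of odd order there.

\smallskip
Throughout, $c,C,T_0$ are positive constants that may change between occurrences. They depend only on $V$ and $d$ unless indicated otherwise.

\section{Characterizing the Equilibria}

In this section, we first decide when an equilibrium can have a density. We then relate stable equilibria to the iteration, and give matching bounds on their bias.

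\subsection{Existence and Singularity}
The first result holds for every value of the regularization parameter.

\begin{theorem}[Structure of equilibria]\label{thm:singular}
Let $T>0$, and let $V$ be real analytic with $V(x)\ge c|x|-C$.
\begin{enumerate}
\item[(a)] A stable equilibrium exists. If $V$ is radial, it can be taken rotation invariant.
\item[(b)] The equation $\gK\mu=\rho_*$ has a solution if and only if $\psi=G_T\nu$ for some positive measure $\nu$. In that case the solution is unique, $\psi$ is entire, and $\nabla^2V\preceq I/T$.
\item[(c)] Every equilibrium with $\gK\mu\ne\rho_*$ is supported on a closed set of Lebesgue measure zero. If $d=1$, its support is locally finite. If $V$ and $\mu$ are rotation invariant, its support is a locally finite union of concentric spheres, possibly including the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Over positive Radon measures with $G_{T/2}\nu\in L^2$, consider the strictly convex functional
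\[
\mathcal J(\nu)=\tfrac12\|G_{T/2}\nu\|_{L^2}^2-\int\psi\,d\nu .
\]
Tile $\R^d$ by unit cubes $Q$. On $Q$ we have $G_{T/2}\nu\ge c_T\nu(Q)$, so $\sum_Q\nu(Q)^2\le C_T\|G_{T/2}\nu\|_{L^2}^2$. The numbers $\sup_Q\psi$ are square summable. Hence $\mathcal J$ is bounded below, and a minimizing sequence has a vaguely convergent subsequence along which $\int\psi\,d\nu$ converges to its value at the limit. By Fatou's lemma the limit $\nu$ is a minimizer. It is unique, and so is rotation invariant when $V$ is.

Adding a small Dirac mass to $\nu$ shows that $G_T\nu\ge\psi$ everywhere, and in particular $\nu\neq0$. Multiplying $\nu$ by a scalar shows that $\int(G_T\nu-\psi)\,d\nu=0$. Thus $G_T\nu/\psi$ attains its minimum at every point of $\supp\nu$. Since $\int\gZ\,d\nu=\int\psi\, G_T\nu\,dx<\infty$, normalizing $\gZ\nu$ gives a stable equilibrium.

(b) By \eqref{eq:notation}, $\gK\mu=\rho_*$ is equivalent to $G_T(\mu/\gZ)=\psi$. Conversely, if $G_T\nu=\psi$, then $\gZ\nu$ has mass $\int\psi^2=1$. Uniqueness is injectivity of the Laplace transform, and the remaining claims follow from \eqref{eq:entire}.

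(c) As $\int h\rho_*=1$ and $h\not\equiv1$, the real analytic function $h$ is not constant. So $\supp\mu$ lies in the zero set of a nonzero real analytic function $\partial_jh$. Such a set is null, and is locally finite when $d=1$. In the radial case, apply this to the restriction of $h$ to a line through the origin.
\end{proof}

Condition (B) prevents $\psi$ from being entire. Under (A) and (B), every equilibrium is therefore singular, for every $T>0$.

\subsection{Limits of the Iteration}
There are many inaccurate equilibria, such as the Dirac mass at a critical point of $V$. The next result restricts the ones that can be reached from a density.

\begin{proposition}\label{prop:limits}
Assume (A), $T\le T_0$ and $0<\eta<1/L$. If $\mu_0$ is absolutely continuous, then so is every $\mu_k$. If in addition $X_k$ converges almost surely, then the law of its limit is a stable equilibrium.
\end{proposition}

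\begin{proof}[Sketch proof]
Each update is a nondegenerate analytic map. Near a point with a repelling direction, the trajectories that never leave form a null set. This is a time-dependent version of saddle avoidance for gradient descent \citep{lee2016}. The details are in Appendix~\ref{app:limits}.
\end{proof}

\subsection{Bias of Stable Equilibria}
We now show that stability alone makes an equilibrium accurate.

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume (A). For $T\le T_0$, every stable equilibrium $\mu$ satisfies
\begin{equation}\label{eq:upper}
\chi^2(\gK\mu\,\|\,\rho_*)\le e^{-c/T},\qquad \gW_1(\mu,\rho_*)\le CT .
\end{equation}
If $f$ is smooth and each of its derivatives grows at most polynomially, then, uniformly over stable equilibria,
\begin{equation}\label{eq:weak}
\int f\,d\mu=\int f\rho_*\,dx+T^2\int f\left(\psi\Delta^2\psi-(\Delta\psi)^2\right)dx+\gO_f(T^4).
\end{equation}
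\end{theorem}

\begin{proof}[Sketch proof]
Let $H=-\Delta+\Delta\psi/\psi$, a nonnegative operator with ground state $\psi$. Stability gives $HG_T\nu\le0$ on $\supp\nu$. We construct a positive function $\nu_0$ with $G_T\nu_0-\psi$ exponentially small, and integrate this inequality against $(\psi/\nu_0)\nu$. This weight cancels the term that is linear in $\nu-\nu_0$. The quadratic term is a small perturbation of the Dirichlet form of $H$ at $G_{T/2}(\nu-\nu_0)$, so the spectral gap of $H$ makes this function exponentially small. Hence $\nu$ and $\nu_0$ nearly agree at all frequencies below $c/T$. The complete argument is in Appendix~\ref{app:upper}.
\end{proof}

Under (B), both estimates in \eqref{eq:upper} are sharp.

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume (A) and (B), and let $T\le T_0$.
\begin{enumerate}
\item[(a)] Every probability measure $\mu$ satisfies $\chi^2(\gK\mu\,\|\,\rho_*)\ge e^{-C/T}$.
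\item[(b)] Every probability measure $\mu$ satisfies
\[
\gW_1(\mu,\rho_*)\ge cT\qquad\text{or}\qquad\int|\nabla\log h|\,d\mu\ge e^{-C/T}.
\]
In particular, every equilibrium has $\gW_1(\mu,\rho_*)\ge cT$.
\item[(c)] Let $d=1$, let $J$ be a compact interval of positive length, and let $T$ be small depending on $J$. Every equilibrium has at most $C_J/T$ atoms in $J$, and every stable equilibrium has at least $c_J/T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch proof]
The entire function $u$ has size at most $e^{C/T}$ on compact subsets of $\mathbb C^d$. If a multiple of $u^2$ were too close to $\rho_*$ on a real segment, the two would have the same winding number around the point in (B), which is impossible. A derivative of $h$ consequently behaves like a polynomial of degree $\gO(1/T)$, whose zero set cannot be $cT$-dense in most of a ball. Appendix~\ref{app:lower} contains the complete argument.
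\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} applies to empirical measures. A resting configuration of $N$ particles has bias at least $cT$, however large $N$ is. In one dimension it occupies at most $C_J/T$ distinct sites in $J$. Part (b) also applies at each step of \eqref{eq:brwp}, with no convergence assumption: if $\gW_1(\mu_k,\rho_*)<cT$, then $\mathbb E|X_{k+1}-X_k|\ge\eta e^{-C/T}$.
\end{remark}

\begin{corollary}\label{cor:main}
Assume (A) and (B), $T\le T_0$ and $0<\eta<1/L$. Suppose that $\mu_0$ has a density and that $X_k$ converges almost surely, with limiting law $\mu_\infty$. Then $cT\le\gW_1(\mu_\infty,\rho_*)\le CT$, and
\[
\TV(\mu_k,\mu_\infty)=1\ \text{ for all }k,\qquad \TV(\mu_k,\rho_*)\to1,\qquad \KL(\mu_k\,\|\,\rho_*)\to\infty .
\]
On the other hand, $\lim_k\TV(\gK\mu_k,\rho_*)\le e^{-c/T}$.
\end{corollary}

\begin{proof}
The limit is a stable equilibrium with null support, while each $\mu_k$ has a density. This gives the first two claims. The support has open neighborhoods $O$ of arbitrarily small $\rho_*$-measure, and $\mu_k(O)\to1$ for each of them. This gives the next two. Finally, $\gK\mu_k\to\gK\mu_\infty$ pointwise by \eqref{eq:kernelbound} below, and hence in $L^1$ by Scheff\'e's lemma. Now apply \eqref{eq:upper}.
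\end{proof}

\begin{remark}
In this setting the total variation mixing time is infinite at every tolerance below one. This is consistent with the finite-horizon guarantees of \citet{han2024}, but it shows that a KL bound cannot persist for all time along a convergent run.
\end{remark}

\begin{remark}
The remedy is to replace each final particle $y$ by one draw from $K(\cdot,y)$, which has law $\gK\mu$. For $T<1/L$, the density $K(\cdot,y)$ is strongly log-concave with condition number at most $(1+LT)/(1-LT)$. At a stable equilibrium, this single step reduces the total variation error from $1$ to at most $e^{-c/T}$.
\end{remark}

\section{Examples}\label{sec:examples}

The first three targets below are taken from the experiments of \citet{tan2023}.

\subsection{Gaussian}
A Gaussian target satisfies (A) but not (B). For small $T$ it falls under Theorem~\ref{thm:singular}(b), and its Gaussian equilibrium has $\gW_1$ bias of order $T^2$. So (B) cannot be dropped from Theorem~\ref{thm:lower}. For the standard Gaussian on $\R$, we have $\psi\psi''''-(\psi'')^2=\frac12(1-x^2)\rho_*$. Taking $f=x^2$ in \eqref{eq:weak} gives $1-T^2+\gO(T^4)$, in agreement with the known variance $1-T^2$.

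\subsection{Gaussian Mixture}
For the equal mixture of $\mathcal N(a,I)$ and $\mathcal N(-a,I)$ with $a\ne0$,
\[
V(x)=\tfrac12|x|^2-\log\cosh(a\cdot x)+\text{const}.
\]
On $|\operatorname{Im}w|\le\pi/4$, the function $\log\cosh w$ is holomorphic with bounded first and second derivatives, so (A) holds. Along $\ell(s)=sa/|a|$, the density has a simple zero at $s=i\pi/(2|a|)$, so (B) holds. The results apply for arbitrarily small $|a|$, when the target is strongly log-concave and arbitrarily close to a Gaussian.

\subsection{Bayesian Logistic Regression}
For covariates $x_j\in\R^d$, labels $y_j\in\{0,1\}$, and a Gaussian prior with precision $\Lambda\succ0$,
\[
V(\theta)=\tfrac12\theta^\top\Lambda\theta+\sum_{j=1}^n\left(\log(1+e^{\theta\cdot x_j})-y_j\,\theta\cdot x_j\right)+\text{const}.
\]
On $|\operatorname{Im}w|\le\pi/2$, the function $\log(1+e^w)$ is holomorphic with bounded first and second derivatives, which gives (A). If $x_1\ne0$, then along $\ell(s)=sx_1/|x_1|$ the density is meromorphic on $\mathbb C$ with a pole at $s=i\pi/|x_1|$. A single nonzero covariate thus gives (B).

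\subsection{Quartic Potential}
The potential $V=|x|^4+\text{const}$ does not satisfy (A), but Theorem~\ref{thm:singular} applies. Its Hessian is unbounded, so all equilibria are singular for every $T$. In the plane there is a stable equilibrium carried by a locally finite family of circles, each a level set of $V$. Rings can therefore occur with infinitely many particles. This mechanism does not account for the rings that \citet{tan2023} observe with finitely many particles and a Gaussian target.

\section{Conclusion}
This work describes the resting states of BRWP for analytic targets. A pole or an odd-order zero of the target in the complex domain makes every equilibrium singular, and makes the Wasserstein bias of stable equilibria first order in $T$. The regularized Wasserstein proximal of a stable equilibrium is nevertheless exponentially accurate. Several questions remain.

\textbf{Convergence.} Theorems~\ref{thm:singular}--\ref{thm:lower} make no assumption on the dynamics, but Corollary~\ref{cor:main} assumes that the particles converge. We do not know when this holds, or how long the singular structure takes to form.

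\textbf{Dependence on dimension.} We have not tracked how the constants depend on $d$.

\textbf{Distribution of the atoms.} In one dimension, $T$ times the counting measure of the atoms is locally bounded. Its limit points should reflect the position of the complex singularities of $\sqrt{\rho_*}$.

\appendix

\section{Preliminary bounds and limits of the iteration}\label{app:limits}

Condition (A) is assumed in all appendices. Write $\jb{x}=(1+|x|^2)^{1/2}$, and let $B_R$ be the ball of radius $R$ about the origin.

By (A), $c|x|^2-C\le V(x)\le C\jb{x}^2$. On $S_{3\sigma}$ we have $V(x+iy)=V(x)+iy\cdot\nabla V(x)+\gO(1)$. Therefore
\begin{equation}\label{eq:tube}
c\,\psi(x)\le|\psi(x+iy)|\le C\psi(x),\qquad|\nabla V(x+iy)|\le C\jb{x}\qquad(|y|<3\sigma).
\end{equation}
By Cauchy's estimates, $\psi$ and each of its derivatives are $\gO(e^{-c|x|^2})$ on $S_{2\sigma}$. The same then holds for $\gZ$ on $\R^d$, uniformly in $T\le1$. Jensen's inequality gives $\gZ\ge e^{-dLT/2}\psi$. We can thus fix $M\ge1$ such that, for $T\le1/(8M)$,
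\begin{equation}\label{eq:kernelbound}
\frac1{\gZ(y)}\le Ce^{M|y|^2/2},\qquad \frac{g_T(x-y)}{\gZ(y)}\le CT^{-d/2}e^{M|x|^2}e^{-|x-y|^2/8T}.
\end{equation}
In particular, $u(x)\le CT^{-d/2}e^{M|x|^2}$ for every probability measure $\mu$.

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Let $F_k$ be the update map at step $k$. It is real analytic. The probability densities $K(\cdot,y)$ have log-Hessian at least $-\frac12(L+1/T)I$, so they are bounded uniformly in $y$. Each tends to zero at infinity. By dominated convergence so does $\gK\mu_k$, which therefore attains its maximum. At a maximum point,
\[
DF_k=I-\eta\nabla^2V-\eta\nabla^2\log\gK\mu_k\succeq(1-\eta L)I\succ0 .
\]
Hence $\det DF_k\not\equiv0$, and $F_k$ is a local diffeomorphism off a closed null set. It therefore preserves absolute continuity.

Suppose that $X_k\to X_\infty$ almost surely. Let $\mu$ be the law of $X_\infty$, and $F$ the corresponding update map. By \eqref{eq:kernelbound} and weak convergence, the functions $u_k$ associated with $\mu_k$ converge to $u$ pointwise on $\R^d$. They are locally uniformly bounded on $\mathbb C^d$ by \eqref{eq:entire}, so they converge locally uniformly with all derivatives. Thus $F_k\to F$ in $C^1_{\rm loc}$. It follows that $F(X_\infty)=X_\infty$ almost surely, so $\mu$ is an equilibrium.

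Suppose that $\nabla^2h(x_*)$ has a negative eigenvalue at some $x_*\in\supp\mu$. Then the symmetric matrix $A=DF(x_*)$ has an eigenvalue larger than one. Split $\R^d=E_1\oplus E_2$ orthogonally, where $E_1\neq\{0\}$ is spanned by the eigenvectors whose eigenvalues have modulus larger than one. Choose $\gamma>0$ such that these moduli are at least $1+4\gamma$. Choose an open ball $B$ about $x_*$, and $k_0$, such that $\|DF_k-A\|\le\gamma$ on $B$ for $k\ge k_0$.

For $x,x'\in B$ and $k\ge k_0$, put $w=x-x'$ and $w'=F_k(x)-F_k(x')$. Then $|w'-Aw|\le\gamma|w|$. If the components of $w$ satisfy $|w_2|\le|w_1|$, this gives
\[
|w_2'|\le(1+2\gamma)|w_1|\le|w_1'| .
\]
So two trajectories that differ by a nonzero vector of $E_1$ at time $k$ cannot both remain in $B$. The points whose trajectories remain in $B$ from time $k$ onwards thus form a Borel set that meets each translate of $E_1$ at most once. This set is null by Fubini's theorem, and hence $\mu_k$-null. Taking the union over $k\ge k_0$ gives $\mathbb P(X_\infty\in B)=0$, contradicting $x_*\in\supp\mu$.
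\end{proof}

\section{Proof of the upper bounds}\label{app:upper}

We need three lemmas. The first controls $\nu=\mu/\gZ$, which a priori need not be a finite measure.

\begin{lemma}\label{lem:tails}
There are $\theta,R_0>0$ such that, for $T\le T_0$, every equilibrium satisfies
\[
\int e^{\theta|x|^2/2}\,d\nu\le CT^{-d/4},\qquad\mu(B_{R_0})\ge cT^{d/2}.
\]
\end{lemma}

\begin{proof}
Consider the symmetric measure $\Gamma(dx,dy)=g_T(x-y)\nu(dx)\nu(dy)$, whose marginal is $m=u\nu$. Write $D=|x-y|$ and $t=|x|^2-|y|^2$. For every measurable $A\ge0$,
\begin{equation}\label{eq:schur}
\iint A(x)A(y)e^{D^2/8T}d\Gamma\le2^{d/2}\iint A(x)A(y)\,d\Gamma\le2^{d/2}\int A^2\,dm .
\end{equation}
For the first inequality, use $e^{|x|^2/8T}g_T(x)=2^{d/2}g_{2T}(x)$ and $\hat g_{2T}\le\hat g_T$ when $A$ is bounded with compact support, and then monotone convergence. The second follows from $2A(x)A(y)\le A(x)^2+A(y)^2$.

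For $0<\theta\le1/8$ and $R>0$, let $w(x)=\theta|x|^2-M(|x|-R)_+^2$ and $\varphi=e^{2w}$. By \eqref{eq:kernelbound}, the measure $\varphi(x)\Gamma(dx,dy)$ has finite moments of all orders. The equilibrium condition is $\nabla u=-\frac12u\nabla V$ on $\supp\nu$, that is,
\[
\int(x-y)g_T(x-y)\,\nu(dy)=Tu(x)\nabla V(x).
\]
Take the scalar product with $2x\varphi(x)$ and integrate against $\nu$. Since $2x\cdot(x-y)=D^2+t$, symmetry of $\Gamma$ gives
\begin{equation}\label{eq:virial}
2T\int(x\cdot\nabla V)\varphi\,dm=\iint\varphi(x)D^2\,d\Gamma+\iint_{t>0}(\varphi(x)-\varphi(y))\,t\,d\Gamma .
\end{equation}
We bound the two integrands with constants independent of $\theta$ and $R$, taking $T\le1/(64M)$.

Since $|\nabla w(x)|\le2M|x|$, we have $w(x)-w(y)\le2M(|x|+D)D$. This is at most $D^2/16T$ when $D>64MT|x|$. Separating this case from its complement gives
\[
\varphi(x)D^2\le CT^2|x|^2\varphi(x)+16T\,e^{w(x)+w(y)}e^{D^2/8T}.
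\]
For $t>0$, we have $t\le2|x|D$ and $w(x)-w(y)\le\theta t$. The second integrand is thus at most $\varphi(x)\min(t,2\theta t^2)$. If $D\le64\theta T|x|$, we use $t\le128\theta T|x|^2$. Otherwise $\theta t\le D^2/32T$, and we use $2\theta t^2\le8\theta\jb{x}\jb{y}(1+D)D^2$. Together these give
\[
(\varphi(x)-\varphi(y))\,t\le C\theta T\left(|x|^2\varphi(x)+\jb{x}\jb{y}e^{w(x)+w(y)}e^{D^2/8T}\right).
\]
Insert both bounds in \eqref{eq:virial}, and apply \eqref{eq:schur} with $A=e^w$ and $A=\jb{x}e^w$. We obtain
\[
2\int(a_0|x|^2-b_0)\varphi\,dm\le C\int\left(1+(\theta+T)|x|^2\right)\varphi\,dm .
\]
Fix $\theta$ and $T_0$ with $C(\theta+T_0)\le a_0$. Then $\int|x|^2\varphi\,dm\le C\int\varphi\,dm$, so a fixed ball $B_{R_0}$ carries at least half of the mass of $\varphi m$. Letting $R\to\infty$ and using \eqref{eq:kernelbound},
\[
\int e^{2\theta|x|^2}dm\le Cm(B_{R_0})\le CT^{-d/2}\mu(B_{R_0}).
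\]

Finally, tile $\R^d$ by cubes $Q$ of side $\sqrt T$. Since $g_T(x-y)\ge cT^{-d/2}$ on $Q\times Q$,
\[
\Big(\int_Qe^{\theta|x|^2}d\nu\Big)^2\le CT^{d/2}\int_Qe^{2\theta|x|^2}dm .
\]
Also $\sum_Q\sup_Qe^{-\theta|x|^2}\le CT^{-d/2}$. The Cauchy--Schwarz inequality now yields
\[
\int e^{\theta|x|^2/2}d\nu\le CT^{-d/4}\mu(B_{R_0})^{1/2}.
\]
The left side is at least $\nu(\R^d)\ge1/\sup\gZ\ge c$, so both claims follow.
\end{proof}

For the rest of this appendix, $E=G_{T/2}$, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\R^d)$. The second lemma shows that $E$ almost commutes with analytic multipliers. The important point is that the error is controlled by the smoothed measure, up to an exponentially small term.

\begin{lemma}\label{lem:mult}
Let $f$ be holomorphic on $S_{2\sigma}$ with $|f|\le1$, and let $\delta$ be a finite signed measure. For $T\le1$,
\[
\|E(f\delta)\|_{H^1}+\frac1T\|E(f\delta)-fE\delta\|\le C\left(\|E\delta\|_{H^1}+e^{-c/T}|\delta|(\R^d)\right).
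\]
\end{lemma}

\begin{proof}
Let $P_j$ be the Fourier projection onto the unit cube centered at $j\in\mathbb Z^d$. If $v\in L^2$ has compactly supported Fourier transform, shifting the contour shows that $\|e^{y\cdot\xi}\widehat{fv}\|\le\|e^{y\cdot\xi}\hat v\|$ for $|y|\le\sigma$. Taking $y$ of length $\sigma$ in the direction of $j-l$ gives the Combes--Thomas type bound
\begin{equation}\label{eq:offdiag}
\|P_jfP_l\|_{L^2\to L^2}\le Ce^{-\sigma|j-l|}.
\end{equation}
We decompose $\delta=\sum_lP_l\delta$. The series converges in $H^{-d}$, on which multiplication by $f$ is continuous.

First let $|l|\le\sigma/2T$. The symbol of $E$ is $\gamma(\xi)=e^{-T|\xi|^2/2}$. For $\xi$ in cube $j$, we have $|\xi|^2\ge|l|^2-2|l||\xi-l|$ and $\big||\xi|^2-|l|^2\big|\le C\jb{l}\jb{j-l}^2$. Hence
\[
\jb{\xi}\gamma(\xi)+\frac1T|\gamma(\xi)-\gamma(l)|\le C\jb{l}\gamma(l)\jb{j-l}^2e^{\sigma|j-l|/2}.
\]
On cube $l$ we also have $\gamma(\xi)\ge c\gamma(l)$, so that $\jb{l}\gamma(l)\|P_l\delta\|\le C\|P_lE\delta\|_{H^1}$. Write $Ef-fE=(E-\gamma(l))f-f(E-\gamma(l))$. With \eqref{eq:offdiag}, these bounds give
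\[
\|P_jEfP_l\delta\|_{H^1}+\frac1T\|P_j(Ef-fE)P_l\delta\|\le C\jb{j-l}^2e^{-\sigma|j-l|/2}\|P_lE\delta\|_{H^1}.
\]
By Young's inequality on $\mathbb Z^d$, these values of $l$ contribute at most $C\|E\delta\|_{H^1}$.

For $|l|>\sigma/2T$, use $\|P_l\delta\|\le C|\delta|(\R^d)$ and estimate $EfP_l\delta$ and $fEP_l\delta$ separately. The total contribution is at most
\[
\frac CT|\delta|(\R^d)\sum_{|l|>\sigma/2T}\ \sum_j\jb{j}e^{-T|j|^2/4-\sigma|j-l|}.
\]
In each term, one of $|j|$ and $|j-l|$ exceeds $\sigma/4T$. Half of the exponent therefore gives a factor $e^{-c/T}$, and the remaining sum is bounded by a power of $1/T$.
\end{proof}

The third lemma replaces the missing solution of $G_T\nu_0=\psi$ by an approximate one. It involves a small parameter $\varepsilon>0$, to be fixed later, and we take $T\le\varepsilon^2$. We call a quantity \emph{negligible} if it is at most $C_\varepsilon e^{-c_\varepsilon/T}$ in absolute value, with $c_\varepsilon>0$. This property is unaffected by powers of $T$. Constants without a subscript do not depend on $\varepsilon$ until it is fixed.

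Let $R=\varepsilon/\sqrt T$, and define the entire cutoff $\zeta=G_1\mathbf 1_{B_R}$. On $\R^d$ we have $0\le\zeta\le1$, with $1-\zeta\le Ce^{-cR^2}$ on $B_{R/2}$ and $\zeta\le Ce^{-c|x|^2}$ outside $B_{2R}$. Also $|\zeta(x+iy)|\le e^{|y|^2/4}\zeta(x)$. Thus
\begin{equation}\label{eq:cutoff}
T\jb{x}^2|\zeta(x+iy)|\le C\varepsilon^2\ \text{ on }S_{2\sigma},\qquad \sup_{\R^d}\,(1-\zeta)e^{-b|x|^2}\ \text{ is negligible for each fixed }b>0 .
\end{equation}

\begin{lemma}\label{lem:deconv}
For small $\varepsilon$, there is a function $\nu_0$, positive on $\R^d$, with the following properties.
\begin{enumerate}
\item[(a)] The ratio $\omega=\psi/\nu_0$ is holomorphic on $S_{2\sigma}$, and $|\omega-1|\le C\varepsilon^2\le\frac12$ there.
\item[(b)] The error $G_T\nu_0-\psi$ is negligible in $L^2(\R^d)$ and in $C_b^2(\R^d)$.
\item[(c)] On $\R^d$, $\ \gZ\nu_0=\psi^2+T^2(\psi\Delta^2\psi-(\Delta\psi)^2)+\gO_\varepsilon(T^4e^{-c|x|^2})$.
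\end{enumerate}
\end{lemma}

\begin{proof}
On $S_{2\sigma}$, define a truncated backward heat flow and its cutoff by
\[
\tilde\psi(z)=\int_{|y|<\sigma}g_T(y)\psi(z+iy)\,dy,\qquad\nu_0=\psi+\zeta(\tilde\psi-\psi).
\]
Both are real on $\R^d$, by the symmetry $y\mapsto-y$. By \eqref{eq:tube}, the second derivatives in $y$ of $\psi(z+iy)/\psi(z)$ are bounded by $C\jb{\operatorname{Re}z}^2$. The linear Taylor term integrates to zero, and $g_T$ has mass at most $CT$ outside $B_\sigma$. Hence $|\tilde\psi/\psi-1|\le CT\jb{\operatorname{Re}z}^2$. With \eqref{eq:cutoff}, this proves (a) and positivity.

Completing the square shows that the Fourier transform of $G_T\tilde\psi$ is
\[
\hat\psi(\xi)\,e^{-T|\xi|^2}\int_{|y|<\sigma}g_T(y)e^{-\xi\cdot y}dy=\hat\psi(\xi)\int_{|y|<\sigma}g_T(y+2T\xi)\,dy .
\]
The last integral lies in $[0,1]$, and is within $Ce^{-c/T}$ of one for $|\xi|\le\sigma/4T$. A contour shift gives $|\hat\psi(\xi)|\le Ce^{-\sigma|\xi|}$. So $G_T\tilde\psi-\psi$ is negligible in every Sobolev space. By \eqref{eq:cutoff}, the difference $\nu_0-\tilde\psi=(1-\zeta)(\psi-\tilde\psi)$ is bounded by a negligible multiple of $e^{-c|x|^2}$. Applying $G_T$ and differentiating twice costs only a power of $T$, which proves (b).

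Taylor expansion gives, up to errors $\gO_\varepsilon(T^4e^{-c|x|^2})$,
\[
\gZ=\sum_{n=0}^3\frac{T^n}{n!}\Delta^n\psi,\qquad\nu_0=\sum_{n=0}^3\frac{(-T)^n}{n!}\Delta^n\psi .
\]
The odd powers of $T$ cancel in the product, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Spectral gap.} Let $H=-\Delta+U$, where
\[
U=\frac{\Delta\psi}{\psi}=\tfrac14\nabla V\cdot\nabla V-\tfrac12\Delta V .
\]
By (A), $U\ge c|x|^2-C$ on $\R^d$, and $|U|\le C\jb{x}^2$ on $S_{2\sigma}$. Thus $H$ has compact resolvent. Its quadratic form $(r,Hr)=\int|\nabla(r/\psi)|^2\psi^2$ vanishes only on multiples of $\psi$. Combining the resulting spectral gap with the lower bound on $U$ gives
\begin{equation}\label{eq:gap}
(r,Hr)\ge c\left(\|r\|_{H^1}^2+\|\jb{x}r\|^2\right)\qquad\text{for Schwartz functions }r\perp\psi .
\end{equation}

\textbf{The stability inequality.} Let $\mu$ be a stable equilibrium, and set
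\[
\lambda=\frac{(E\nu,\psi)}{(E\nu_0,\psi)},\qquad\delta=\nu-\lambda\nu_0,\qquad r=E\delta\perp\psi .
\]
Lemmas~\ref{lem:tails} and~\ref{lem:deconv}(a) show that $\lambda$, $\int e^{c|x|^2}d|\delta|$ and $\int e^{c|x|^2}|r|\,dx$ are at most $CT^{-d/4}$. In particular $r$ and $G_T\delta$ are Schwartz functions, and $\|r\|_{H^1}$ and $\sup|r|$ are bounded by powers of $1/T$.

Since $u=h\psi$, stability gives $Hu=-\psi\Delta h-2\nabla\psi\cdot\nabla h\le0$ on $\supp\nu$. Integrate this against the positive measure $\omega\nu=\lambda\psi\,dx+\omega\delta$. Using $H\psi=0$ and the symmetry of $H$,
\[
0\ge\int(Hu)\,\omega\,d\nu=\lambda\int H(G_T\nu_0-\psi)\,\omega\,d\nu+\int(HG_T\delta)\,\omega\,d\delta .
\]
The first term on the right is negligible by Lemmas~\ref{lem:tails} and~\ref{lem:deconv}(b). As $G_T=E^2$, we conclude that
\begin{equation}\label{eq:energy}
(\nabla E(\omega\delta),\nabla r)+(E(U\omega\delta),r)\le\text{negligible}.
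\end{equation}

\textbf{Removing the weight.} The three inequalities in this step hold up to negligible terms. Lemma~\ref{lem:mult}, applied to a multiple of $\omega-1$, gives
\[
(\nabla E(\omega\delta),\nabla r)\ge\|\nabla r\|^2-C\varepsilon^2\|r\|_{H^1}^2 .
\]
By \eqref{eq:cutoff}, the measure $(1-\zeta)U\omega\delta$ has negligible total variation, and $|\zeta U\omega|\le C\varepsilon^2/T$ on $S_{2\sigma}$. The commutator bound of Lemma~\ref{lem:mult} therefore gives
\[
(E(U\omega\delta),r)\ge\int\zeta U\omega\,r^2\,dx-C\varepsilon^2\|r\|_{H^1}^2 .
\]
The integral $\int(1-\zeta)|U|r^2$ is negligible as well, and $|\omega-1|\le C\varepsilon^2$. Hence
\[
\int\zeta U\omega\,r^2\,dx\ge\int Ur^2\,dx-C\varepsilon^2\|\jb{x}r\|^2 .
\]
Substituting in \eqref{eq:energy}, we find
\[
(r,Hr)\le C\varepsilon^2\left(\|r\|_{H^1}^2+\|\jb{x}r\|^2\right)+\text{negligible}.
\]
Now fix $\varepsilon$ so that $C\varepsilon^2$ is at most half the constant in \eqref{eq:gap}. Then $\|r\|_{H^1}$ is negligible.

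\textbf{The $\chi^2$ bound.} It follows that $u-\lambda\psi=\lambda(G_T\nu_0-\psi)+Er$ is negligible in $L^2$. Since $(u,\psi)=\int\gK\mu=1=\|\psi\|^2$, the difference $\lambda-1$ is negligible too. By \eqref{eq:chi}, this proves the first bound in \eqref{eq:upper}. It also gives
\begin{equation}\label{eq:close}
\|E(\nu-\nu_0)\|\le Ce^{-c_1/T}
\end{equation}
for some $c_1>0$. The function $E(\nu-\nu_0)$ is negligible in $L^1$ as well: use \eqref{eq:close} on $B_{1/\sqrt T}$, and the Gaussian moment bound outside this ball. As $E$ preserves mass, $\nu(\R^d)\le C$.

\textbf{Test functions.} Let $\kappa$ be a Schwartz function whose Fourier transform is supported in $B_1$ and equals one near the origin. Put $s=T/\sqrt{c_1}$ and $\kappa_s=s^{-d}\kappa(\cdot/s)$. At frequencies $|\xi|\le1/s$, the symbol of $E^{-1}$ is at most $e^{c_1/2T}$. For bounded continuous $F\in L^2$, \eqref{eq:close} and the mass bound thus give
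\begin{equation}\label{eq:test}
\Big|\int F\,d(\nu-\nu_0)\Big|\le C\sup|F-F*\kappa_s|+Ce^{-c_1/2T}\|F\| .
\end{equation}
We take $F=f\gZ$, so that $\int F\,d\nu=\int f\,d\mu$.

If $f$ is $1$-Lipschitz with $f(0)=0$, then the Lipschitz constant and $L^2$ norm of $F$ are at most $C$. The right side of \eqref{eq:test} is then at most $CT$. With Lemma~\ref{lem:deconv}(c), this proves the $\gW_1$ bound.

If $f$ is as in \eqref{eq:weak}, then the fourth derivatives and $L^2$ norm of $F$ are bounded uniformly in $T$. The moments of $\kappa$ of positive order vanish, so the right side of \eqref{eq:test} is $\gO_f(T^4)$. Lemma~\ref{lem:deconv}(c) gives \eqref{eq:weak}.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

We now assume (B) as well. By \eqref{eq:entire} and \eqref{eq:kernelbound}, every probability measure $\mu$ satisfies $|u|\le e^{C/T}$ on each fixed compact subset of $\mathbb C^d$.

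Call $\mu$ \emph{localized} if $\mu(B_{R_1})\ge T^d$. By Markov's inequality and Lemma~\ref{lem:tails}, we can fix $R_1$ so that, for small $T$, all equilibria and all $\mu$ with $\gW_1(\mu,\rho_*)\le1$ are localized. Since $\gZ\le C$, a localized measure satisfies $u\ge e^{-C/T}$ on each fixed compact subset of $\R^d$.

\begin{lemma}\label{lem:winding}
Fix a compact interval $J$ of positive length and $A\ge0$. There is $C=C(V,J,A)$ such that the following hold for small $T$.
\begin{enumerate}
\item[(a)] For every probability measure $\mu$ and every $\lambda\ge e^{-A/T}$, $\ \sup_{\ell(J)}|u/\lambda-\psi|\ge e^{-C/T}$.
\item[(b)] For every localized $\mu$, the function $\Theta=\partial_eu+\frac12u\,\partial_eV=u\,\partial_e\log h$ satisfies $\sup_{\ell(J)}|\Theta|\ge e^{-C/T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\tau$ be the supremum, which we may assume is small. The point in (B) is not real. Surround it by a small circle $\mathcal C$, bounding a closed disk in $\Omega\setminus\R$ that contains no other zero or pole of $\rho_*\circ\ell$. Choose a bounded domain $\Omega'\supset J\cup\mathcal C$ whose closure lies in $\Omega$ and avoids the poles. The function
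\[
\Xi=(u\circ\ell)^2/\lambda^2-\rho_*\circ\ell
\]
is holomorphic on $\Omega'$, with $|\Xi|\le e^{C/T}$ there and $|\Xi|\le C\tau$ on $J$. On $\mathcal C$, the harmonic measure of $J$ in the domain $\Omega'\setminus J$ is at least some $\alpha>0$. The two-constants theorem \citep[Section~4.3]{ransford1995} gives
\[
\sup_{\mathcal C}|\Xi|\le(C\tau)^\alpha e^{C/T}.
\]
If this were smaller than $\min_{\mathcal C}|\rho_*\circ\ell|$, then $(u\circ\ell)^2$ and $\rho_*\circ\ell$ would have the same winding number along $\mathcal C$. The first is even and nonnegative, because $u$ is entire. The second is odd or negative by (B). Hence $\tau\ge e^{-C/T}$.

(b) Let $\lambda$ be the value of $h$ at a point of $\ell(J)$. Then $\lambda\ge e^{-C/T}$, since $\mu$ is localized. If $\tau'=\sup_{\ell(J)}|\partial_e\log h|\le1$, then $|u/\lambda-\psi|=\psi|h/\lambda-1|\le C\tau'$ on $\ell(J)$. So $\tau'\ge e^{-C/T}$ by (a). Multiply by $u\ge e^{-C/T}$.
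\end{proof}

In higher dimensions we use two published facts about real polynomials. Here $|\cdot|$ also denotes Lebesgue measure.

\begin{proposition}\label{prop:poly}
Let $B\subset\R^d$ be a ball, and let $P\not\equiv0$ be a real polynomial of degree at most $n$, where $n\geq1$.
\begin{enumerate}
\item[(a)] \citep{brudnyi1973} If $Y\subset B$ has positive measure, then $\sup_B|P|\le(4d|B|/|Y|)^n\sup_Y|P|$.
\item[(b)] \citep{wongkew1993} For $0<s\le1/n$, the points of $B$ within distance $s$ of $\{P=0\}$ have measure at most $C(d,B)\,ns$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) By Lemma~\ref{lem:winding}(a) with $\lambda=1$, we have $|u-\psi|\ge e^{-C/T}$ at some point of $\ell([0,1])$. By Cauchy's estimates, $|\nabla(u-\psi)|\le e^{C/T}$ within distance one of that point. So $|u-\psi|\ge\frac12e^{-C/T}$ on a ball of radius $\frac12e^{-2C/T}$, and \eqref{eq:chi} gives the claim.

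(b) We may assume $\gW_1(\mu,\rho_*)\le1$, so that $\mu$ is localized. Let $B$ be the real ball of radius $\sigma/(32d)$ about $x_0$. The function $\Theta$ is holomorphic on $S_{3\sigma}$. By Lemma~\ref{lem:winding}(b), there is $C_1$ such that
\[
\sup_B|\Theta|\ge e^{-C_1/T},\qquad|\Theta(z)|\le e^{C_1/T}\quad\text{for }z\in\mathbb C^d,\ |z-x_0|\le\sigma .
\]
Let $n$ be the least integer with $2^n\ge4e^{2C_1/T}$, so that $n\le C/T$. Let $P$ be the Taylor polynomial of $\Theta$ of degree $n$ at $x_0$. Cauchy's estimates on complex lines through $x_0$ give
\[
\sup_B|\Theta-P|\le e^{C_1/T}(32d)^{-n}\le\tfrac14(16d)^{-n}e^{-C_1/T}.
\]
In particular, $\sup_B|P|\ge\frac34e^{-C_1/T}$. Set
\[
t=(16d)^{-n}\sup_B|P|,\qquad Y=\{x\in B:|P(x)|\le t\}.
\]
Then $t\ge e^{-C/T}$ and $|\Theta-P|\le t/3$ on $B$. As $u\le e^{C/T}$, we obtain
\begin{equation}\label{eq:moving}
|\nabla\log h|\ge|\Theta|/u\ge e^{-C_2/T}\qquad\text{on }B\setminus Y .
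\end{equation}

Proposition~\ref{prop:poly}(a) gives $|Y|\le|B|/4$. A point of $B\setminus Y$ within distance $s$ of $Y$ is within distance $s$ of the zero set of $P^2-t^2\not\equiv0$. By Proposition~\ref{prop:poly}(b), such points have measure at most $|B|/4$ when $s=cT$ with $c$ small. For small $T$, the points of $B$ within distance $s$ of $\partial B$ also have measure at most $|B|/4$. Hence the $1$-Lipschitz function
\[
f(x)=\min\{s,\dist(x,Y\cup B^c)\}
\]
equals $s$ on at least a quarter of $B$, and $\int f\rho_*\,dx\ge c_2s$. It vanishes outside $B\setminus Y$, so \eqref{eq:moving} yields
\[
\gW_1(\mu,\rho_*)\ge c_2s-s\,\mu(B\setminus Y)\ge s\Big(c_2-e^{C_2/T}\int|\nabla\log h|\,d\mu\Big).
\]
This proves the alternative.

(c) By Theorem~\ref{thm:singular}, an equilibrium has locally finite support, and its atoms are zeros of $\Theta$. Cover $J$ by finitely many intervals of length $\sigma/2$. By Lemma~\ref{lem:winding}(b), each contains a point $x_1$ with $|\Theta(x_1)|\ge e^{-C_J/T}$. On the complex disk of radius $\sigma$ about $x_1$, we have $|\Theta|\le e^{C_J/T}$. Jensen's formula bounds the number of zeros within distance $\sigma/2$ of $x_1$ by $2C_J/(T\log2)$. This gives the upper bound.

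If $\mu$ has $n$ atoms in $J$, they cut $J$ into at most $n+1$ intervals. Testing against $f(x)=\dist(x,\supp\mu\cup J^c)$ and using the Cauchy--Schwarz inequality,
\[
\gW_1(\mu,\rho_*)\ge\frac{|J|^2}{4(n+1)}\min_J\rho_* .
\]
For a stable equilibrium, the left side is at most $CT$ by Theorem~\ref{thm:upper}. Hence $n\ge c_J/T$ for small $T$.
\end{proof}

\end{document}
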